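# Rooting Species Trees with an Optimal Number of Genes under the Multispecies Coalescent Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multispecies coalescent, the distribution of unrooted gene tree topologies determines the root of a species tree with $n\ge5$ leaves. Tabatabaee, Roch and Warnow proved that their rooting method QR-STAR is statistically consistent, and that a variant of it has polynomial sample complexity. We determine how many genes the rooting problem requires. If the internal branch lengths lie in $[f,g]$, a new method, QR-SQRT, finds the root with probability $1-\delta$ from $O\big(e^{6g}(1-e^{-f})^{-2}\log(1/\delta)\big)$ gene trees, for every $n$ and every tree shape. It runs in linear time and has no tuning parameters. For $g\ge1$ we prove a matching lower bound, which holds for every unrooted topology and every method. When the unrooted topology is also unknown and $f\le1\le g$, we show that the optimal number of genes is $\Theta\big(f^{-2}(\log n+e^{6g}\log(1/\delta))\big)$.

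**Keywords:** Species Tree Estimation · Rooting · Sample Complexity · Multispecies Coalescent

## 1 Introduction

The root of a species tree fixes the direction of evolution, and so it is needed to date divergences or to reconstruct ancestors. Gene trees, however, are usually estimated without roots, and incomplete lineage sorting makes them disagree with the species tree. The multispecies coalescent (MSC) is the standard model of this disagreement.

For the unrooted species tree, the data requirement is well understood. Shekhar, Roch and Mirarab [9] showed that the exact version of ASTRAL needs on the order of $f^{-2}\log n$ genes in the worst case, where $n$ is the number of species and the shortest internal branch has small length $f$.

Less is known about the root. It can be inferred from site patterns under a molecular clock [14] or from gene trees with branch lengths [6]. Allman, Degnan and Rhodes (ADR) [1] proved that unrooted gene tree topologies alone identify it when $n\ge5$; see [2,5] for later identifiability results. Quintet Rooting (QR) [12] turned the ADR theory into an algorithm. Tabatabaee, Roch and Warnow [10] then modified QR to obtain QR-STAR and proved it statistically consistent. To reach error probability $\delta$, their argument uses on the order of

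$$\frac{e^{6\Gamma}}{(1-e^{-f})^{4}}\log\frac n\delta \tag{1}$$

genes. Here $\Gamma$ is the length of the longest internal *path*, which can grow linearly with $n$. Their journal article [11], the closest earlier work, derives sample complexity bounds and shows that a variant based on "short quintets" has polynomial sample complexity. We know of no earlier lower bound for this problem.

In this paper we replace (1) by

$$\frac{e^{6g}}{(1-e^{-f})^{2}}\log\frac1\delta, \tag{2}$$

where $g$ is the length of the longest internal *branch* (Theorem 1). Thus the exponent of $1-e^{-f}$ is halved, and the dependence on $n$ disappears, including the logarithm. For $g\ge1$, no method can improve on (2) by more than a constant factor, on any unrooted topology (Theorem 2).

We also show that hypotheses on the branches near the root suffice, at the price of a logarithmic dependence on $n$ that cannot be avoided (Theorem 3). Finally, we find the optimal number of genes for estimating the rooted tree directly from unrooted gene trees (Theorem 4), an estimation problem raised in [10].

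Section 2 reviews the ADR theory and the earlier methods. Section 3 describes QR-SQRT, Section 4 proves the theorems, and Section 5 discusses what remains open. The quintet sampling and the proofs of the lemmas are in the Supplementary Materials.

## 2 Background

A *model tree* $R$ is a rooted binary tree with $n\ge5$ leaves. Its *internal branches*, those whose lower end is not a leaf, have positive lengths in coalescent units. The two branches at the root are counted separately, although they form one edge, the *root edge*, of the unrooted topology $T$.

Under the MSC, one lineage starts at each leaf and moves upward. Within each branch, and in an infinite branch above the root, each pair of lineages merges at rate 1. The *gene tree* $G$ is the unrooted topology of the resulting genealogy. As in [10], the data are $k$ independent, error-free gene trees.

We use three standard properties of the model. For a set $U$ of leaves, the restriction $G|_U$ follows the MSC on $R|_U$. Lineages in the same branch are exchangeable. Within a branch, the choice of merging pairs is independent of the merger times.

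### 2.1 ADR Theory

On four leaves whose species tree has an internal edge of length $\ell$, each of the two discordant gene trees has probability $\frac13e^{-\ell}$ [1].

An unrooted binary tree on a *quintet* (a set of five leaves) has two cherries and a *middle leaf*. Suppose that the species tree on $\{a,b,c,d,e\}$ has cherries $ab$ and $de$. There are seven *root positions*: the pendant edges, denoted $a,b,c,d,e$, and the edges that cut off the cherries, denoted $ab$ and $de$. Define the vector $\vec p=(p_a,p_b,p_c,p_d,p_e,s,t)$ as follows:

- $p_i$ is the probability that the gene tree has middle leaf $i$ and has neither $ab$ nor $de$ as a cherry;
- $s$ is the probability that it does not display the quartet $ab|cd$;
- $t$ is the probability that it does not display the quartet $bc|de$.

In the numbering of [1,10], $p_a=u_{14}+u_{15}$, $p_b=u_7+u_{10}$, $p_c=u_8+u_{11}$, $p_d=u_5+u_{12}$ and $p_e=u_6+u_9$. Write $X=e^{-x}$, $Y=e^{-y}$ and $Z=e^{-z}$. The formulas of [1, Appendix B] give the following values.

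*Position $e$*, with model tree $((((a,b){:}x,c){:}y,d){:}z,e)$:
$$p_a=p_b=p_c=\tfrac1{45}XY^3(5+Z^6),\quad p_d=p_c+\tfrac13XY(1-Y^2),\quad p_e=p_d+\tfrac19XY^3(1-Z^6). \tag{3}$$

*Position $c$*, with model tree $(((a,b){:}x,(d,e){:}y){:}z,c)$:
$$p_a=p_b=p_d=p_e=\tfrac1{45}XY(5+Z^6),\quad p_c=p_d+\tfrac19XY(1-Z^6). \tag{4}$$

*Position $de$*, with model tree $(((a,b){:}x,c){:}y,(d,e){:}z)$:
$$p_a=p_b=p_c=\tfrac2{15}XY^3Z,\quad p_d=p_e=p_c+\tfrac13XYZ(1-Y^2). \tag{5}$$

In all three cases $s=\frac23X$. In the first two $t=\frac23Y$, and in the third $t=\frac23YZ$. The other positions follow by swapping the leaves of a cherry, or by the *mirror symmetry* $a\leftrightarrow e$, $b\leftrightarrow d$, $s\leftrightarrow t$.

### 2.2 QR and QR-STAR

Both methods receive $T$ and the gene trees. They select a set of quintets, assign a cost to each root position of each quintet, and return the rooting of $T$ with the least total cost. The cost in QR penalizes violations of the linear equalities and inequalities found by ADR. These penalties all vanish for position $e$ at a distribution generated by position $de$. QR-STAR therefore adds a penalty based on a separate estimate of the rooted shape. Its analysis requires the estimates for all sampled quintets to be accurate simultaneously.

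## 3 QR-SQRT

QR-SQRT keeps the framework of [12] and changes both the cost function and the set of quintets.

### 3.1 Cost Function

For a pendant position $i\in\{a,b,c,d,e\}$, and for the two internal positions, let

$$
\begin{aligned}
\mathrm{Cost}(i,\vec p)&=\max_{j\ne i}\sqrt{p_j}-\sqrt{p_i},\\
\mathrm{Cost}(de,\vec p)&=\max\Big\{\sqrt{p_c}-\sqrt{p_d},\ \sqrt{\tfrac{27}{40}st^3}-\sqrt{p_c}\Big\},\\
\mathrm{Cost}(ab,\vec p)&=\max\Big\{\sqrt{p_c}-\sqrt{p_b},\ \sqrt{\tfrac{27}{40}s^3t}-\sqrt{p_c}\Big\}.
\end{aligned}\tag{6}
$$

The square root is the classical variance-stabilizing transformation for counts. It lets us exploit the small variance of the frequencies of rare gene trees. The comparison of $p_c$ with $\frac{27}{40}st^3$ separates position $de$ from positions $d$ and $e$, so no shape estimate or threshold is needed.

### 3.2 Quintets and Scoring

A *core* is a path of three internal vertices of $T$. Five edges leave a core, and choosing one leaf beyond each of them gives a quintet. Let $Q$ contain one such quintet for each core, with leaves chosen by the rule in Appendix A. The use of local quintets is related to the short quintets of [11], but our rule chooses the leaves so that the subtrees spanned by different quintets overlap little.

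An edge $r$ of $T$ induces a root position $r|_q$ on each $q\in Q$. Two edges induce different positions exactly when a vertex of the core of $q$ separates them. Let $\hat p_q$ be the empirical version of $\vec p_q$, the vector $\vec p$ of the quintet $q$. QR-SQRT returns an edge $r$ that minimizes

$$\mathrm{Score}(r)=\sum_{q\in Q}\mathrm{Cost}(r|_q,\hat p_q).$$

The running time is $O(nk)$, counting arithmetic operations and square roots at unit cost. Indeed, $|Q|\le3n$. After linear-time preprocessing of a gene tree for lowest common ancestor queries [3], each induced quintet tree is found in constant time. Moving $r$ across a vertex changes only the terms of the at most nine cores through that vertex, so one traversal of $T$ compares all the scores.

## 4 Theoretical Results

We first state four lemmas, which are proved in Appendix B.

**Definition 1 (Rooting rate).** *For $0<f\le g$, let $\mathcal M(T,f,g)$ be the set of model trees with unrooted topology $T$ and all internal branch lengths in $[f,g]$. Put*
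$$\kappa(f,g)=e^{-6g}(1-e^{-f})^2.$$

**Lemma 1 (Margin of the true position).** *Consider a 5-taxon model tree with root position $r$ and vector $\vec p$.*

*(a) Every position $r'\ne r$ has $\mathrm{Cost}(r',\vec p)\ge0$.*

*(b) Suppose that each internal branch at the root has length at least $f$, and that each branch contained in an internal edge of the unrooted tree has length at most $g$. Then $\mathrm{Cost}(r,\vec p)\le-\frac1{11}\sqrt{\kappa(f,g)}$.*

Part (b) puts no upper bound on $z$ in (3) and (4). This is why long paths in $R$ do no harm.

**Lemma 2 (Estimation error).** *Let $\epsilon_q$ be the largest of the seven values $\big|\sqrt{(\hat p_q)_j}-\sqrt{(\vec p_q)_j}\big|$.*

*(a) Every position $r$ has $|\mathrm{Cost}(r,\hat p_q)-\mathrm{Cost}(r,\vec p_q)|\le5\epsilon_q$.*

*(b) For all $\tau>0$, $\mathbb P(\epsilon_q\ge\tau)\le14e^{-k\tau^2}$. Moreover, $\mathbb E\,e^{k\epsilon_q^2/2}\le8$.*

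The *span* of a quintet is the smallest subtree of $T$ that contains it. The lineages of all quintets eventually enter the same populations, yet their unrooted topologies can be exactly independent.

**Lemma 3 (Independence of disjoint quintets).** *If $q_1,\dots,q_m$ have pairwise vertex-disjoint spans, then $G|_{q_1},\dots,G|_{q_m}$ are mutually independent, whatever the root and the branch lengths.*

**Lemma 4 (Bounded overlap).** *The set $Q$ can be built in $O(n)$ time. It can be partitioned into 132 classes, some possibly empty, so that the spans within each class are pairwise vertex-disjoint.*

### 4.1 Sample Complexity

When $k$ does not grow with $n$, many quintets may be estimated badly. However, a distant edge can win only if the errors along the path to it are large on average. Lemmas 3 and 4 make this exponentially unlikely in the length of the path, which offsets the number of distant edges. A similar count is used in searching trees with independently faulty advice [4]. Handling dependence through a partition into independent classes follows Janson [7].

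**Theorem 1 (Sample Complexity of QR-SQRT).** *Let $T$ have $n\ge5$ leaves and let $R\in\mathcal M(T,f,g)$. Given $T$ and $k$ gene trees, QR-SQRT returns a wrong edge with probability at most*
$$7\exp\big(-10^{-7}\,k\,\kappa(f,g)\big).$$
*In particular, it is statistically consistent, and its error probability is at most $\delta$ once $k\ge10^7e^{6g}(1-e^{-f})^{-2}\ln(7/\delta)$.*

*Proof.* Let $r$ be the root edge and put $\mu=\frac1{11}\sqrt{\kappa(f,g)}$. For $q\in Q$, the two internal edges of $T|_q$ are edges of $T$. The branches of $R|_q$ that they contain are therefore branches of $R$, and have length at most $g$. Every internal branch of $R|_q$ is a nonempty path of internal branches of $R$, and so has length at least $f$. Hence both parts of Lemma 1 apply to $R|_q$.

Fix an edge $r'\ne r$, and let $D\ge1$ be the number of vertices that separate it from $r$. Put $Q'=\{q\in Q:r'|_q\ne r|_q\}$ and $m=|Q'|$. The internal vertices of $T$ form a tree with at least three vertices, so each of them lies in a core. Each core has three vertices, and therefore $m\ge D/3$.

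The terms outside $Q'$ cancel in the difference of the two scores. By Lemmas 1 and 2(a),
$$\mathrm{Score}(r')-\mathrm{Score}(r)\ge m\mu-10\sum_{q\in Q'}\epsilon_q .$$
If $\mathrm{Score}(r')\le\mathrm{Score}(r)$, the Cauchy–Schwarz inequality then gives
$$\sum_{q\in Q'}\epsilon_q^2\ge\frac{m\mu^2}{100}. \tag{7}$$

Let $Q_1,\dots,Q_{132}$ be the classes of Lemma 4. By Lemma 3 and the independence of the genes, the variables $\epsilon_q$ within one class are mutually independent. Hölder's inequality and Lemma 2(b) yield
$$\mathbb E\exp\Big(\frac k{264}\sum_{q\in Q'}\epsilon_q^2\Big)\le\prod_{j=1}^{132}\bigg(\mathbb E\exp\Big(\frac k2\sum_{q\in Q'\cap Q_j}\epsilon_q^2\Big)\bigg)^{1/132}\le8^{m/132}.$$
By Markov's inequality, (7) has probability at most $\eta^{3m}$, where
$$\eta=\big(8e^{-k\mu^2/200}\big)^{1/396}.$$

At most $2^{D+1}$ edges are separated from $r$ by exactly $D$ vertices. If $\eta\le\frac16$, the error probability is therefore at most
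$$\sum_{D\ge1}2^{D+1}\eta^D=\frac{4\eta}{1-2\eta}\le6\eta .$$
If $\eta>\frac16$, the bound $6\eta$ is trivial. The theorem follows because $6\cdot8^{1/396}<7$ and $121\cdot200\cdot396<10^7$. □

### 4.2 A Matching Lower Bound

For distributions $P,P'$ on a finite set, let $\Delta(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, and let $\mathrm{KL}$ denote the Kullback–Leibler divergence. Both are jointly convex, and neither increases when the same random map is applied to both distributions. Also,
$$\Delta(P,P')\le\sum\frac{(P-P')^2}{P+P'}\le\sum|P-P'|\le2. \tag{8}$$
We use two standard bounds for tests based on $k$ independent samples [15, Chapter 2].

- *Le Cam's bound.* Any test between $P$ and $P'$ errs under one of them with probability at least $\frac14\big(1-\frac12\Delta(P,P')\big)^{2k}$.
- *Fano's bound.* Suppose $m\ge2$ and $\mathrm{KL}(P_i\|P_0)\le\theta$ for $1\le i\le m$. Any test among $P_1,\dots,P_m$ errs under one of them with probability at least $1-(k\theta+\ln2)/\ln m$.

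**Lemma 5 (Two close rootings).** *There is an absolute constant $C_0$ with the following property. Let $T$ have $n\ge5$ leaves, let $0<f\le g$, and suppose that $g\ge1$ or $n=5$. Then $\mathcal M(T,f,g)$ contains two trees with different root edges whose gene tree distributions satisfy $\Delta\le\min\{1,C_0\kappa(f,g)\}$.*

The lemma concerns the gene tree on all $n$ leaves, so the next theorem is not limited to quintet methods.

**Theorem 2 (Optimality of QR-SQRT).** *Under the hypotheses of Lemma 5, every method that receives $T$, $f$, $g$ and $k$ gene trees returns a wrong edge, on some $R\in\mathcal M(T,f,g)$, with probability at least*
$$\tfrac14\exp\big(-2C_0\,k\,\kappa(f,g)\big).$$
*Consequently, for $\delta\le\frac18$, the least number of genes with which error probability at most $\delta$ can be guaranteed on $\mathcal M(T,f,g)$ is*
$$\Theta\Big(\frac{e^{6g}}{(1-e^{-f})^2}\log\frac1\delta\Big),$$
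*with absolute implied constants.*

*Proof.* Apply Le Cam's bound to the two trees of Lemma 5, using $1-\Delta/2\ge e^{-\Delta}$ for $0\le\Delta\le1$. This proves the first statement. For $\delta\le\frac18$, both $\ln\frac1{4\delta}$ and $\ln\frac7\delta$ are within constant factors of $\ln\frac1\delta$. The second statement thus follows from the first and Theorem 1. □

### 4.3 Arbitrary Branches Away from the Root

Let $f_0$ be the length of the shortest internal branch at the root. Let $g_0$ be the length of the longest internal branch whose lower end is at most three edges below the root.

**Theorem 3 (Rooting under Local Hypotheses).** *(a) A variant of QR-SQRT, with the same input and running time, errs on any model tree with probability at most $28n\exp\big(-k\,\kappa(f_0,g_0)/12100\big)$.*

*(b) For each $n=4m\ge12$ there is a topology $T$ on which $\Omega(\log n)$ genes are needed to root all model trees having $f_0=g_0=1$ with error probability at most $\frac18$.*

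*Proof.* (a) For each edge $r$, choose $q(r)\in Q$ whose core contains every internal endpoint of $r$. No other edge induces the same position as $r$ on $q(r)$. Return the edge that minimizes $\mathrm{Cost}(r|_{q(r)},\hat p_{q(r)})$.

With exact probabilities, this cost is nonnegative for each wrong edge, by Lemma 1(a). If $r$ is the root edge, the internal branches of $R|_{q(r)}$ are branches of $R$ that end at most three edges below the root. By Lemma 1(b), the exact cost of $r$ is then at most $-\mu_0$, where $\mu_0=\frac1{11}\sqrt{\kappa(f_0,g_0)}$. The method thus succeeds if $\epsilon_{q(r)}<\mu_0/10$ for all $2n-3$ edges. Lemma 2 and a union bound finish the proof.

(b) Take an unrooted binary tree with $m$ leaves and give all its edges length $L$. Replace leaf $j$ by the subtree $(b_j,(c_j,(d_j,e_j){:}1){:}1)$. Let $R_i$ be rooted on the pendant edge of $e_i$, with its internal root branch of length 1. Then $f_0=g_0=1$.

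As $L\to\infty$, with probability tending to 1 exactly one lineage leaves each long branch. In the limit, the gene tree is therefore determined by $m$ independent quintet trees. There is one for each inserted subtree, with the rest of the tree acting as a fifth leaf $a_j$. Under $R_i$, quintet $i$ has a fixed law $\nu_1$, and each other quintet has a fixed law $\nu_0$ that gives positive probability to all 15 topologies.

Each limiting law thus has divergence $\mathrm{KL}(\nu_1\|\nu_0)$, an absolute constant, from $\nu_0^{\otimes m}$. A method with error at most $\frac18$ for every $L$ has error at most $\frac18$ in the limit. Fano's bound gives $k=\Omega(\log m)$. □

### 4.4 Estimating the Rooted Tree Directly

**Theorem 4 (Sample Complexity of the Rooted Topology).** *Let $n\ge5$, $0<f\le1\le g$ and $\delta\le\frac18$. Consider methods that receive only the gene trees and must return, with probability at least $1-\delta$, the rooted topology of any $n$-leaf model tree with internal branch lengths in $[f,g]$. The least number of genes for which such a method exists is*
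$$\Theta\Big(\frac{\log n+e^{6g}\log(1/\delta)}{f^2}\Big),$$
*and a polynomial-time method attains this order.*

*Proof.* Note that $f/2\le1-e^{-f}\le f$. For each set of four leaves, the true quartet is more probable than each alternative by at least $1-e^{-f}$. As in [9], Hoeffding's inequality shows that all the most frequent quartets are correct, except with probability at most $n^4e^{-kf^2/8}$. When they are, they determine $T$ in polynomial time. We then run QR-SQRT on the same genes. This procedure fails only if some quartet is wrong or QR-SQRT fails on the true $T$. Theorem 1 now gives the upper bound.

Theorem 2 gives the lower bound $\Omega(f^{-2}e^{6g}\log(1/\delta))$. It remains to prove $\Omega(f^{-2}\log n)$, and we may assume $n\ge9$. We adapt the construction that [9] used for ASTRAL. Let $R_0$ contain $m=\lfloor n/3\rfloor$ disjoint clades $((a_i,b_i){:}f,c_i)$, with all other internal branches of length 1. Obtain $R_i$ by swapping $b_i$ and $c_i$, and let $P_i$ be its gene tree distribution.

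Consider the forest that leaves the branch above clade $i$. It is described by its number $j$ of trees and, if $j\le2$, by the first pair to merge. Let $\alpha_j$ be the probability of $j$ trees together with a merger in the short branch, and $\gamma_j$ the probability of $j$ trees and no such merger. For $j=1,2$, we have $\alpha_j\le f$, while $\gamma_j$ is at least an absolute positive constant.

The outcome with $j\le2$ trees has probability $\alpha_j+\gamma_j/3$ if its first pair is the cherry of the species tree, and $\gamma_j/3$ otherwise. Given the forest, the gene tree has the same law under $R_i$ and $R_0$. Hence
$$\mathrm{KL}(P_i\|P_0)\le\sum_{j=1}^2\alpha_j\ln\Big(1+\frac{3\alpha_j}{\gamma_j}\Big)\le\sum_{j=1}^2\frac{3\alpha_j^2}{\gamma_j}=O(f^2).$$
The trees $R_1,\dots,R_m$ have distinct unrooted topologies, so Fano's bound gives $k=\Omega(f^{-2}\log m)$. □

## 5 Discussion and Concluding Remarks

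It was suggested in [10] that both very short and very long branches make rooting difficult. Theorems 1 and 2 confirm this and give the exact orders: short branches cost a factor $(1-e^{-f})^{-2}$, and long branches cost a factor $e^{6g}$. The size and depth of the tree cost nothing. By Theorem 4 and its proof, once $\log n\ge e^{6g}\log(1/\delta)$, the rooted topology needs only a constant factor more genes than the unrooted one in the worst case.

These results have limits. The constants are large and have not been optimized, and we have not evaluated QR-SQRT experimentally. For $g<1$, the lower bound is proved only for $n=5$. This shows that (2) is the best bound valid for all $n$, but large trees whose branches are all very short may need fewer genes. Finally, as in the theory of [10], the gene trees are assumed to be correct. The optimal rate for gene trees estimated from short sequences is a natural next question.

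# Supplementary Materials

## A Quintet Sampling in QR-SQRT

Suspend $T$ from an arbitrary leaf $o$, and call the two children of each internal vertex left and right. This orientation is unrelated to the true root.

For a leaf $u$, including $o$, let $W(u)$ be the path consisting of $u$ alone. For an internal vertex $u$, let $W(u)$ be the path that starts at $u$, steps to its left child, and then follows right children down to a leaf.

For each edge from a core vertex $v$ to a vertex $v'$ outside the core, choose a leaf as follows.

- If $v'$ is a child of $v$, or if $v'=o$, choose the last vertex of $W(v')$.
- Otherwise $v'$ is the parent of $v$ and has another child $v''$. Choose the last vertex of $W(v'')$.

In both cases the chosen leaf lies beyond the edge $vv'$. The five chosen leaves form the quintet of the core.

## B Proofs

### B.1 Proof of Lemma 1

*Proof.* (a) By (3)–(5), if the true position is a pendant edge $j$, then $p_j$ is the largest of $p_a,\dots,p_e$. If the true position is $ab$ or $de$, the largest value is attained twice. In either case every wrong pendant position has nonnegative cost.

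Now suppose that $de$ is a wrong position.

- If the true position is $d$ or $e$, then (3) gives $p_c\le\frac2{15}XY^3=\frac{27}{40}st^3$.
- If it is $c$, then (4) gives $p_c>p_d$.
- If it is $a$, $b$ or $ab$, the mirror images of (3) and (5) give $p_c=p_d$.

Thus $\mathrm{Cost}(de,\vec p)\ge0$. The claim for $ab$ follows by mirror symmetry.

(b) By symmetry it suffices to treat positions $e$, $c$ and $de$. Put $\phi=1-e^{-f}$. We use $\sqrt u-\sqrt v\ge(u-v)/(2\sqrt u)$ for $u\ge v>0$.

For position $e$, the second largest value is $p_d$, and $p_e=\frac13XY-\frac19XY^3-\frac4{45}XY^3Z^6\le\frac13XY$. Hence
$$\sqrt{p_e}-\sqrt{p_d}\ge\frac{\sqrt3}{18}\sqrt{XY^5}\,(1-Z^6)\ge\frac{\sqrt3}{18}e^{-3g}\phi .$$

For position $c$, we have $p_c\le\frac29XY$, so
$$\sqrt{p_c}-\sqrt{p_d}\ge\frac1{6\sqrt2}\sqrt{XY}\,(1-Z^6)\ge\frac1{6\sqrt2}e^{-g}\phi .$$

For position $de$, we have $x,y,z\le g$ and $y,z\ge f$, and also $p_d\le\frac13XYZ$. Hence
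$$\sqrt{p_d}-\sqrt{p_c}\ge\frac1{2\sqrt3}\sqrt{XYZ}\,(1-Y^2)\ge\frac1{2\sqrt3}e^{-3g/2}\phi,$$
$$\sqrt{p_c}-\sqrt{\tfrac{27}{40}st^3}=\sqrt{\tfrac2{15}XY^3Z}\,(1-Z)\ge\sqrt{\tfrac2{15}}\,e^{-5g/2}\phi .$$
Each of the four lower bounds is at least $\frac1{11}e^{-3g}\phi$. □

### B.2 Proof of Lemma 2

*Proof.* (a) A pendant cost changes by at most $2\epsilon_q$. The quantity $\sqrt{st^3}$ is a product of four factors in $[0,1]$, each of which changes by at most $\epsilon_q$. It therefore changes by at most $4\epsilon_q$, and the same holds for $\sqrt{s^3t}$. So the other two costs change by at most $5\epsilon_q$.

(b) We use a form of Okamoto's inequality [8]. Let $\hat u$ be the frequency, in $k$ trials, of an event of probability $u$. The divergence of Bernoulli($v$) from Bernoulli($u$) is at least $(\sqrt v-\sqrt u)^2$, because $\mathrm{KL}\ge\Delta$. Chernoff's bound, applied to each tail, gives
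$$\mathbb P\big(|\sqrt{\hat u}-\sqrt u|\ge\tau\big)\le2e^{-k\tau^2}.$$
A union bound over the seven coordinates proves the first claim. It follows that
$$\mathbb E\,e^{k\epsilon_q^2/2}\le\int_0^\infty\min\{1,14y^{-2}\}\,dy=2\sqrt{14}<8. \qquad\square$$

### B.3 Proof of Lemma 3

*Proof.* Inserting the root subdivides one edge, so the spans remain vertex-disjoint in $R$. Let $v_i$ be the most recent common ancestor of $q_i$ in $R$. Number the quintets so that $v_m$ is the largest number of edges from the root, and put $U=q_1\cup\dots\cup q_{m-1}$.

No leaf of $U$ descends from $v_m$. Indeed, if a leaf of $q_j$ did, with $j<m$, then its path to $v_j$ would pass through $v_m$, and the two spans would meet.

Run the MSC on $U\cup q_m$. Let $H$ be the history below $v_m$. It involves only the lineages of $q_m$, and it delivers $N$ lineages to $v_m$, where $2\le N\le5$. Given $H$, the lineages of $U$, viewed alone, still follow the MSC on $R|_U$. Thus $G|_U$ is independent of $H$.

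Let $S$ be the unrooted topology that the later mergers induce on the $N$ lineages. Given $H$, permuting these lineages preserves the law of the remaining process and leaves $G|_U$ unchanged. Since $N\le5$, there is only one unlabeled unrooted binary tree with $N$ leaves, so the permutations act transitively on the possible values of $S$. (This is the symmetry behind [1, Lemma 4].) Therefore, given $H$ and $G|_U$, the topology $S$ is uniform.

It follows that the pair $(H,S)$ is independent of $G|_U$. The tree $G|_{q_m}$ is obtained by attaching the rooted trees formed in $H$ to the leaves of $S$, so it too is independent of $G|_U$. Since $G|_U$ determines $G|_{q_1},\dots,G|_{q_{m-1}}$, induction on $m$ completes the proof. □

### B.4 Proof of Lemma 4

*Proof.* We use the orientation of Appendix A. A vertex $w$ lies on $W(w)$ and on at most one other path $W(u)$. Indeed, such a $u$ is found by climbing from $w$ until the first step from a left child to its parent. The paths therefore have total size $O(n)$, and $Q$ can be built in $O(n)$ time.

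Every vertex in the span of $q\in Q$ lies on a path $W(u)$ for some $u$ within three edges of the center of the core of $q$. At most $1+3+6+12=22$ vertices are within three edges of a given $u$, and each is the center of at most three cores. Hence each vertex lies in at most $2\cdot22\cdot3=132$ spans.

Order the spans by nondecreasing depth of their top vertices. If an earlier span meets the current one, it contains the top vertex of the current one. Thus each span meets at most 131 earlier spans, and greedy coloring uses at most 132 colors. □

### B.5 Proof of Lemma 5

*Proof.* We begin with a classical estimate (compare [13]). Suppose that $M$ lineages enter a branch of length $g$ and $N$ leave it. Then, for $j\ge2$,
$$\mathbb P(N\ge j\mid M)\le\binom{2j-1}{j}e^{-\binom j2g}. \tag{9}$$
To see this, assume $M\ge j$ and let $E_i$ be independent exponential variables of rates $\lambda_i=\binom i2$. The probability in question is $\mathbb P(E_j+\dots+E_M>g)$. Conditioning on $E_{j+1},\dots,E_M$ bounds it by
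$$e^{-\lambda_jg}\prod_{i=j+1}^M\frac{\lambda_i}{\lambda_i-\lambda_j}=e^{-\lambda_jg}\binom{2j-1}{j}\prod_{i=0}^{j-1}\frac{M-i}{M+i},$$
which gives (9).

**The two trees.** Choose a cherry $\{d,e\}$ of $T$. Let $w$ be the common neighbor of $d$ and $e$, and let $v$ be the third neighbor of $w$. Let $R_e$ be rooted on the pendant edge of $e$, with the branch above $w$ of length $f$ and all other internal branches of length $g$. Define $R_d$ by exchanging $d$ and $e$. Write $P_d,P_e$ for their gene tree distributions, and put $\phi=1-e^{-f}$.

The two models agree on the branch $vw$ and below it. Let $M\ge2$ lineages enter this branch at $v$, and let $N$ leave it at $w$. If $M\ge3$, then one of the two branches below $v$ delivers at least two lineages. By (9),
$$\mathbb P(M\ge3)\le6e^{-g}. \tag{10}$$

Let $F$ record $M$, which of the following cases occurs, and the topology of the indicated forest.

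1. If $M=2$, it records the forest at $v$.
2. If $M\ge3$ and $N\le3$, it records the forest at the first moment when the branch $vw$ has exactly three lineages. It does not record $N$.
3. If $N\ge4$, it records the forest leaving the branch $vw$.

The law of $F$ is the same in both models. Let $\Delta_F$ be the value of $\Delta$ between the two conditional gene tree laws given $F$. By convexity, $\Delta(P_d,P_e)\le\mathbb E\,\Delta_F$. Given $F$, the gene tree is determined by the unrooted topology on the recorded lineages together with $d$ and $e$.

**Case 1.** There are four lineages. In either model three of them enter the branch above $w$ together, so their quartet topology is uniform by exchangeability. Hence $\Delta_F=0$.

**Case 2.** Call the recorded lineages $a,b,c$. Put $\pi_j=\mathbb P(N=j\mid M)$ and $\pi=\pi_1+\pi_2+\pi_3$. Merging pairs are independent of merger times, so given $F$ we have $N=j$ with probability $\pi_j/\pi$, for $j\le3$.

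If $N=1$, the two models give the same law. If $N=2$, a uniform pair among $a,b,c$ has merged, and the remaining quartet is uniform as in Case 1. The laws again agree, and each of the six topologies with middle leaf $d$ or $e$ has probability $\frac19$.

If $N=3$, we use (3) with $X=Y=1$ and $Z=e^{-f}$, together with the exchangeability of $a,b,c,d$ under $R_e$. Each topology with middle leaf $e$ has probability $\frac19-\frac2{45}Z^6$, and each other topology has probability $\frac1{18}+\frac1{90}Z^6$. Both values are at least $\frac1{18}$, and they differ by $\frac1{18}(1-Z^6)\le\phi/3$. Under $R_d$, the roles of $d$ and $e$ are exchanged.

So the two laws given $F$ differ only on the six topologies with middle leaf $d$ or $e$. On each of these they differ by at most $\pi_3\phi/(3\pi)$, and both are at least $(\pi_2+\pi_3)/(18\pi)$. By (8),
$$\pi\Delta_F\le\frac{6\phi^2\pi_3^2}{\pi_2+\pi_3}.$$
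Each of the six differences is also at most $\frac1{18}$, so $\Delta_F\le\frac13$.

Two given lineages fail to merge in the branch $vw$ with probability $e^{-g}$. Together with (9), this gives
$$\pi_3\le10e^{-3g},\qquad\frac{\pi_3}{\pi_2+\pi_3}\le\frac{\mathbb P(N\ge3\mid M)}{\mathbb P(N\ge2\mid M)}\le10e^{-2g}.$$
Thus $\pi\Delta_F\le600\,\phi^2e^{-5g}$. Given $M\ge3$, Case 2 has probability $\pi$. By (10), it contributes at most $3600\,\phi^2e^{-6g}$ to $\mathbb E\,\Delta_F$.

**Case 3.** This case cannot occur when $n=5$, so we may assume $g\ge1$. Let $N=j\ge4$ and $K=\binom{j+2}2$. We compare the laws of the entire sequence of merging pairs among the $j+2$ lineages.

In either model, no merger occurs in the branch above $w$ with probability $\beta=e^{-\binom{j+1}2f}$, and $1-\beta\le K\phi$. On that event the sequence has the uniform law $V_0$, which gives each sequence mass $\prod_{i=2}^{j+2}\binom i2^{-1}$. The two laws can therefore be written as $\beta V_0+(1-\beta)V_d$ and $\beta V_0+(1-\beta)V_e$.

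Condition on the number of mergers in the branch above $w$. When $i\ge3$ lineages remain in total, the next pair is then uniform among either $\binom{i-1}2$ or $\binom i2$ pairs. Hence, pointwise,
$$V_d,\,V_e\le\prod_{i=3}^{j+2}\binom{i-1}2^{-1}=KV_0 .$$
If $\beta\ge\frac12$, then (8) gives
$$\Delta_F\le\frac{(1-\beta)^2}{2\beta}\sum\frac{(V_d-V_e)^2}{V_0}\le(1-\beta)^2K\sum|V_d-V_e|\le2K(1-\beta)^2 .$$
If $\beta<\frac12$, the same bound holds because $\Delta_F\le2$ and $K\ge4$. So $\Delta_F\le2K^3\phi^2$. By (9) and $g\ge1$, Case 3 contributes at most
$$2\phi^2e^{-6g}\sum_{j\ge4}\binom{j+2}2^3\binom{2j-1}je^{6-\binom j2},$$
and the series converges to an absolute constant.

Adding the three cases gives $\Delta(P_d,P_e)\le C_0\,\kappa(f,g)$. Finally, Case 3 has probability at most $35e^{-6}$ by (9), and $\Delta_F\le\frac13$ in the other cases. Hence $\Delta(P_d,P_e)\le\frac13+70e^{-6}<1$. □
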